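# The Price of an Unknown Learning Curve for ML Model Training under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a provider can schedule training under concept drift when it knows the distribution of concept durations but not the learning curve. Beytur, Vikalo, Chan and de Veciana showed that, under Decreasing Mean Residual Life (DMRL), one schedule is optimal for every convex decreasing loss curve. We determine how much of this guarantee survives for general durations. Our main theorem gives a necessary and sufficient condition for any concave bound on the loss, in terms of the optimal loss, to be achievable by one schedule for all curves. If training can reduce the loss by a factor of at most $K$, the best worst-case loss ratio is exactly $(1+\sqrt K)/2$. The best worst-case additive regret is exactly one quarter of the loss range. If the budget is a fraction $\rho\to0$ of peak capacity, the share of the optimal loss reduction that can be guaranteed is $(1+\ln\ln(1/\rho)+o(1))/\ln(1/\rho)$. If the mean residual life can grow by a factor of at most $\kappa$, then $1+\ln\kappa$ times the compute is sufficient, and in the worst case necessary, to match the optimum for every curve. All the impossibility results hold already under Increasing Mean Residual Life (IMRL).

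**Keywords:** Concept Drift, Resource Allocation, Learning Curves, Simultaneous Optimization, Lower Bounds

## 1 Introduction

A machine learning (ML) model loses accuracy when its data distribution changes, and restoring that accuracy costs compute. A provider with a limited budget must decide when to retrain. Early training improves the model sooner, but the work is wasted if the distribution changes again. The right choice depends on how long concepts last and on how quickly the loss falls with training. Durations can be read from monitoring logs. The learning curve is harder to obtain, because it depends on the model and the new data, and measuring it requires training.

Beytur et al. [1] showed that the curve is sometimes unnecessary. If concept durations are DMRL, it is optimal to train at full rate from the start of each concept until a cutoff, and the cutoff does not depend on the curve. For IMRL durations they recommend deferring training. This raises the question of whether some other schedule, chosen from the duration distribution alone, could be optimal or nearly optimal for all curves.

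We show that no such schedule exists in general, and we find the best guarantees that remain possible. The obstruction is a mixture of short and long concepts. Curves that flatten quickly reward spending on the short concepts, while curves that flatten slowly reward spending on the long ones. Our main technical result is that no duration distribution is worse than these mixtures.

### 1.1 Related Works

The model and the DMRL theorem are due to [1]. Cost-aware retraining has also been studied algorithmically [2] and empirically [3]. We know of no earlier bounds on the cost of an unknown learning curve in this model outside the DMRL class.

The closest general theory concerns simultaneous optimization. Goel and Meyerson [4] and Goel, Meyerson and Weber [5] showed that a convex feasible set contains one point within a logarithmic factor of optimal for all normalized, monotone, symmetric concave objectives. Constant factors are known in particular settings, including auctions with a risk-averse seller [6] and price discrimination [7]. Exact simultaneous optimality is tied to submodular structure, both offline [8] and, in a minimax sense, online [9]. We borrow two standard devices from this literature: testing against truncated linear functions, and mixing their optimizers. Our objectives are expectations of a scalar function. For this class we obtain the exact set of achievable concave guarantees, and we improve the logarithmic factor by a $\log\log$ factor on every compact convex feasible set.

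Three other ideas come from earlier work. Granting a policy extra capacity is resource augmentation [10]. Proposition 3.6 uses the first-order condition for log-optimal investment [11]. The weights $d\theta/\theta$ behind the factor $1+\ln\kappa$ are familiar from one-way trading [12] and online booking [13].

### 1.2 Contributions

1. We characterize the concave guarantees that a curve-independent policy can achieve, for every level of resource augmentation (Theorem 3.2). The lower bound uses finite mixtures of exponential durations. It holds even for randomized policies with unlimited peak capacity.

2. We derive the sharp loss ratio $(1+\sqrt K)/2$ and the sharp regret $1/4$. No constant multiple of the budget restores exact optimality (Corollary 3.5).

3. We determine the guaranteed share of the optimal loss reduction at small budgets, including its second-order term (Theorem 4.1). The argument also gives the sharp factor for simultaneous separable concave maximization (Corollary 4.2).

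4. We prove a tight quantitative extension of the DMRL theorem, in which growth of the mean residual life by a factor $\kappa$ costs a factor $1+\ln\kappa$ in compute (Theorem 4.4).

Section 2 sets up the model. Section 3 treats arbitrary durations and budgets, and Section 4 studies the dependence on the budget and on aging. Section 5 concludes. Appendix A contains the proofs.

## 2 A Framework for Training with an Unknown Learning Curve

We use the server-side model of [1]. Concept durations are i.i.d. copies of a positive random variable $Y$ with finite mean and survival function $\bar F_Y$. A static policy $e$ trains at rate $e(t)\ge0$ when the current concept has age $t$. Its progress is $x_e(t)=\int_0^t e(s)\,ds$, and its loss at that age is $g(x_e(t))$. A *loss curve* $g:[0,\infty)\to[0,\infty)$ is continuous, convex and nonincreasing. We write $\mathcal G[y_-,y_+]$ for the loss curves with values in $[y_-,y_+]$.

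Let $A$ be the stationary age of the current concept, which has density $\bar F_Y/\mathbb E[Y]$. Put $Q(t)=\mathbb P(A>t)$. Wherever $\bar F_Y(t)>0$, the mean residual life is

$$m(t)=\mathbb E[Y-t\mid Y>t]=\frac{\mathbb E[Y]\,Q(t)}{\bar F_Y(t)}.$$

The duration is DMRL if $m$ is nonincreasing and IMRL if $m$ is nondecreasing. Finite mixtures of exponential distributions, called *hyperexponential*, have nonincreasing hazard rates and are therefore IMRL.

**Compute budget.** Let $M$ be the peak rate, $\sigma_e$ the unit price and $B$ the time-average budget. We choose units so that $M=1$ and assume $\rho=B/(M\sigma_e)\in(0,1)$. The feasible policies are the measurable functions in

$$\mathcal E=\{e:\ 0\le e\le1,\ \mathbb E[e(A)]\le\rho\}.$$

The set $\alpha\mathcal E$ describes a provider with $\alpha$ times the budget and peak rate.

**Time-average loss.** By the renewal-reward formulas of [1], the time-average loss and its optimum are

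$$J(e,g)=\mathbb E[g(x_e(A))],\qquad J^*(g)=\inf_{e\in\mathcal E}J(e,g).$$

The corresponding loss reductions are $\Delta(e,g)=g(0)-J(e,g)$ and $\Delta^*(g)=g(0)-J^*(g)$.

**Definition 2.1 (Curve-independent policy).** A policy is *curve-independent* if it is chosen from $\rho$, the law of $Y$ and the desired guarantee, without knowledge of $g$. It is compared with $J^*(g)$, the loss of a provider that knows $g$ and chooses from $\mathcal E$.

The basic test curves are the *hinges* $(1-x/a)^+$. To work with them, define

$$U_e(a)=\mathbb E\min\{x_e(A),a\},\qquad U^*(a)=\sup_{e\in\mathcal E}U_e(a).$$

**Lemma 2.2 (Reduction to hinges).**

(a) The set $\alpha\mathcal E$ is weak-\* compact, and $e\mapsto U_e(a)$ is continuous on it. The function $U^*$ is concave and nondecreasing, with $U^*(0)=0$ and $0<U^*(a)\le a$ for $a>0$.

(b) Every loss curve has the form $g(x)=g(\infty)+\int(1-x/a)^+\,d\tau(a)$, where $\tau$ is a measure on $(0,\infty)$ of mass $g(0)-g(\infty)$. In particular, if $r\ge0$ and $U_e\ge rU^*$, then $\Delta(e,g)\ge r\Delta^*(g)$ for every $g$.

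These facts are standard, and Appendix A.1 gives the details. Hinges are uniform limits of smooth, strictly decreasing convex curves with values in the same interval. Since $J$ and $J^*$ are 1-Lipschitz in $g$ for the uniform norm, restricting to such curves changes none of our constants.

## 3 Optimal Curve-Independent Guarantees under Concept Drift

We seek one policy satisfying

$$J(e,g)\le\Phi(J^*(g))\qquad\text{for all }g\in\mathcal G[y_-,y_+],\tag{1}$$

where $0\le y_-<y_+$. For example, $\Phi(y)=Cy$ expresses a loss ratio and $\Phi(y)=y+\eta$ expresses additive regret. The DMRL theorem corresponds to $\Phi(y)=y$.

**Definition 3.1 (Ladder cost).** A *guarantee* is a continuous, concave, nondecreasing function $\Phi:[y_-,y_+]\to\mathbb R$ with $\Phi(y)\ge y$. A *ladder* is a finite sequence $y_-\le y_0<\dots<y_n\le y_+$. The *ladder cost* of $\Phi$ is

$$S(\Phi)=\sup_{\text{ladders}}\ \sum_{j=1}^n\frac{\big(y_j-\Phi(y_{j-1})\big)^+}{y_j-y_{j-1}}.$$

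**Theorem 3.2 (Characterization of achievable guarantees).** For every guarantee $\Phi$ and every $\alpha>0$, the following are equivalent.

(i) For every $Y$ and $\rho$, some $e\in\alpha\mathcal E$ satisfies (1).

(ii) For every hyperexponential $Y$ and every $\rho$, some policy with $\mathbb E[e(A)]\le\alpha\rho$ satisfies (1). This policy may have unlimited peak rate and may be drawn at random, independently of $A$.

(iii) $S(\Phi)\le\alpha$.

For randomized policies, expectations include the random draw. Thus $S(\Phi)$ is exactly the multiple of the compute needed to guarantee $\Phi$. The next two subsections describe the two directions, and Appendix A.4 completes the proof.

### 3.1 Hard Concept Duration Distributions

Given a ladder, a budget $\rho$ and a parameter $\Lambda>1$, set

$$D=y_n-y_0,\qquad p_j=\frac{y_j-y_{j-1}}D,\qquad \mu_j=\Lambda^j,\qquad a_j=\frac{\rho\mu_j}{p_j}.$$

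Let $Y$ be a mixture of exponentials with means $\mu_j$ and weights proportional to $p_j/\mu_j$. Then $A$ is the mixture of the same exponentials with weights $p_j$. Consider the $n$ curves

$$g_j(x)=y_0+D\,(1-x/a_j)^+.$$

**Lemma 3.3 (Competition between time scales).**

(a) For all sufficiently large $\Lambda$, we have $J^*(g_j)\le y_{j-1}+\rho D/2$ for every $j$.

(b) For every policy as in Theorem 3.2(ii), there are $b_j\ge0$ with $\sum_jb_j\le\alpha$ such that

$$J(e,g_j)\ge y_j-(b_j+\alpha/\Lambda)(y_j-y_{j-1})\qquad\text{for every }j.$$

Here $b_j\rho$ is the amount spent on concepts of type $j$. A provider that knows the curve to be $g_j$ spends almost everything on that type, whereas a curve-independent policy must divide its budget. The proof is in Appendix A.2.

For example, take the ladder $1<2<4$ with $\alpha=1$, small $\rho$ and large $\Lambda$. The optimal losses are about $1$ and $2$. A single policy incurs at least about $2-b_1$ and $4-2b_2$. Since $b_1+b_2\le1$, one of its two loss ratios is at least about $3/2$.

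Even the decision to wait depends on the curve. For a hinge with $\mathbb P(A\le a)\le\rho$, training at full rate on $[0,a]$ is feasible and minimizes the loss at every age, so initial idling is strictly worse. The IMRL idling statement of [1] therefore does not extend to all loss curves considered here, and we do not use it.

### 3.2 A Matching Allocation Policy

To prove sufficiency, we mix policies that are optimal for individual hinges. The difficulty is to keep the total mixing weight below $\alpha$, however many hinges are used. Linear programming duality reduces this to the following inequality.

**Lemma 3.4 (Ladder inequality).** Let $T:[0,1]\to\mathbb R$ satisfy $T(w)\le w$ and

$$\sum_{j=1}^n\frac{(T(z_j)-z_{j-1})^+}{z_j-z_{j-1}}\le\alpha\qquad\text{whenever }0\le z_0<\dots<z_n\le1.\tag{2}$$

Let $1\ge w_1\ge\dots\ge w_k\ge0$ with $w_1>0$, and let $\nu_1,\dots,\nu_k>0$. Define

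$$c(z)=\sum_i\nu_i(w_i-z)^+,\qquad\psi(q)=\sup_{0\le z<w_1}\frac{(q-z)^+}{c(z)}\quad(q\le w_1).$$

Then $\sum_i\nu_i\,\psi(T(w_i))\le\alpha$.

The proof, in Appendix A.3, applies (2) to a random ladder generated by a Markov chain. The chain crosses each level exactly once, which gives a differential equation with an explicit solution. Convexity of $c$ shows that this solution dominates $\psi$.

Evaluating the ladder cost for affine guarantees gives closed forms. Below, *achievable* means that statement (i) of Theorem 3.2 holds, and $n$ ranges over the positive integers.

**Corollary 3.5 (Sharp constants).**

(a) *Loss ratio.* Let $K>1$. For curves with $g(0)\le Kg(\infty)$, the bound $J\le CJ^*$ with $C\ge1$ is achievable if and only if

$$C\ge1+\max_n\,(1-\alpha/n)(K^{1/n}-1).$$

For $\alpha=1$ the threshold is $(1+\sqrt K)/2$.

(b) *Regret.* On $\mathcal G[0,1]$, the bound $J\le J^*+\eta$ with $\eta\ge0$ is achievable if and only if $\eta\ge\max_n(n-\alpha)/n^2$. For integer $\alpha$ the threshold is $1/(4\alpha)$.

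(c) *Accuracy ratio.* Let $0<\varepsilon<1$ and $\alpha=1$. On $\mathcal G[0,1-\varepsilon]$, the bound $1-J\ge r(1-J^*)$ with $0\le r\le1$ is achievable if and only if

$$r\le r(\varepsilon):=\min_n\Big[\frac1n+\Big(1-\frac1n\Big)\varepsilon^{1/n}\Big].$$

The calculation is in Appendix A.5. The threshold in (a) exceeds $1$ for every finite $\alpha$, so no constant multiple of the budget replaces knowledge of the curve.

The policy in Theorem 3.2 is a limit of finite mixtures. For additive regret there is a simpler rule, which is to train as if the loss were $-\ln x$.

**Proposition 3.6 (The logarithmic policy).** Some $e^\circ\in\mathcal E$ maximizes $\mathbb E\ln(x_e(A)/A)$. For every loss curve and every $\alpha>0$,

$$J(\alpha e^\circ,g)\le J^*(g)+\frac{g(0)-g(\infty)}{4\alpha}.$$

The proof is in Appendix A.6. By Corollary 3.5(b), the constant is optimal for every integer $\alpha$.

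## 4 Dependence on the Budget and on Concept Aging

We now place no restriction on the range of the curve and ask what share of the optimal loss reduction one policy can secure.

### 4.1 Small Compute Budgets

Define

$$R(\rho)=\inf_Y\ \sup_{e\in\mathcal E}\ \inf_{g\text{ nonconstant}}\frac{\Delta(e,g)}{\Delta^*(g)}.$$

The front-loading and fixed policies compared in [1] do poorly by this measure. To see this, let $\rho<1/2$, and let $A$ mix exponentials of means $1$ and $\Lambda\to\infty$ with weights $1-\rho$ and $\rho$. As $a\to\infty$, $U_e(a)$ tends to the mean progress $\mathbb E[x_e(A)]$. Training at all ages beyond $\sqrt\Lambda$ is feasible for large $\Lambda$ and has mean progress asymptotic to $\rho\Lambda$. The fixed rate $\rho$ gives about $\rho^2\Lambda$, and front-loading gives $O(1)$. Their worst-case shares are therefore at most $\rho$ and $0$, respectively.

**Theorem 4.1 (Optimal share of the loss reduction).** Let $L=\ln(1/\rho)$. As $\rho\to0$,

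$$R(\rho)=\frac{1+\ln L}{L}+O\!\left(\frac{\ln^2L}{L^2}\right).$$

The same formula holds if $Y$ is restricted to hyperexponential distributions.

The hard instance has about $L/\ln L$ time scales. The matching policy mixes the policy of Corollary 3.5(c) with a small amount of back-loading. Appendix A.7 gives both arguments.

The sufficiency proof of Theorem 3.2 uses only convexity and compactness of the feasible set. It therefore also applies in the setting of [4, 5], where it improves the logarithmic factor for separable objectives.

**Corollary 4.2 (Simultaneous separable maximization).** Every nonempty compact convex set $\mathcal X\subset\mathbb R_+^N$ contains a point $x$ such that

$$\sum_ih(x_i)\ge\frac{1+\ln\ln N-o(1)}{\ln N}\,\max_{x'\in\mathcal X}\sum_ih(x_i')$$

for every continuous, concave, nondecreasing $h$ with $h(0)=0$. The $o(1)$ term depends only on $N$, and the factor is optimal up to this term.

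The proof is in Appendix A.8.

### 4.2 Bounded Growth of the Mean Residual Life

The hard instances above have a mean residual life that grows by a large factor. We next quantify the cost of moderate growth.

**Definition 4.3 (MRL growth factor).** Let $\kappa(Y)=\sup\{m(t)/m(s):0\le s\le t,\ \bar F_Y(t)>0\}$.

Thus $Y$ is DMRL exactly when $\kappa(Y)=1$. Suppose $\kappa(Y)\le\kappa<\infty$. On the interval where $\bar F_Y>0$, put $\bar m(t)=\sup_{s\ge t}m(s)$, so that $m\le\bar m\le\kappa m$. For $\theta\in[0,1]$, define

$$I_\theta=\{t:m(t)\ge\theta\,\bar m(t)\},\qquad f_\theta(t)=\mathbf 1\{t\in I_\theta,\ \mathbb P(A\in I_\theta,\,A\le t)<\rho\}.$$

The policy $f_\theta\in\mathcal E$ is front-loading restricted to ages at which the mean residual life is at least $\theta$ times its future supremum. We combine these policies into

$$e_\kappa=\int_0^1\frac{f_\theta}{\max\{\theta,1/\kappa\}}\,d\theta\ \in\ (1+\ln\kappa)\,\mathcal E.\tag{3}$$

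**Theorem 4.4 (Tight extension of the DMRL theorem).** Let $\kappa\ge1$.

(a) If $\kappa(Y)\le\kappa$, then $J(e_\kappa,g)\le J^*(g)$ for every loss curve. The feasible policy $e_\kappa/(1+\ln\kappa)$ secures a share $1/(1+\ln\kappa)$ of $\Delta^*(g)$.

(b) Let $\alpha>0$ and $r>\alpha/(1+\ln\kappa)$. There are an IMRL duration with $\kappa(Y)=\kappa$ and a budget $\rho$ for which no policy with $\mathbb E[e(A)]\le\alpha\rho$ satisfies $\Delta(e,g)\ge r\Delta^*(g)$ for all $g$.

For $\kappa=1$, policy (3) is front-loading, and part (a) recovers its optimality from [1]. Part (a) follows from an exchange argument on each set $I_\theta$. Part (b) uses a mean residual life that rises slowly from $1$ to $\kappa$. The proof is in Appendix A.9.

## 5 Conclusion

Outside the DMRL class, an unknown learning curve has an unavoidable cost. We determined its worst case for every concave guarantee and showed that mixtures of exponential durations are extremal. The additional compute needed to remove this cost is logarithmic in the growth of the mean residual life.

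The exact constants are worst cases over durations and budgets, and our examples approach them as $\rho\to0$. We have not determined the exact values at a fixed moderate budget. The lower bounds also do not cover a provider that estimates the curve and then changes its schedule. For such a provider, they measure how much that estimate can be worth.

## A Technical Appendices

### A.1 Proof of Lemma 2.2

(a) The set $\alpha\mathcal E$ is bounded in $L^\infty[0,\infty)$. It is weak-\* closed because $\bar F_Y\in L^1$, so it is compact and metrizable. Weak-\* convergence of policies implies pointwise convergence of $x_e$. Bounded convergence then gives continuity of $U_e(a)$. In particular, the supremum defining $U^*(a)$ is attained.

The map $(e,a)\mapsto U_e(a)$ is jointly concave and $\mathcal E$ is convex, so $U^*$ is concave. Monotonicity and $U^*(a)\le a$ are immediate. The policy $e\equiv\rho$ gives positivity.

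(b) Let $g'$ be the right derivative. It is nondecreasing and tends to zero, so

$$g(x)-g(\infty)=\int(a-x)^+\,dg'(a)\qquad(x>0).$$

Continuity and monotone convergence extend this to $x=0$. Take $d\tau(a)=a\,dg'(a)$. Then $\Delta(e,g)=\int a^{-1}U_e(a)\,d\tau(a)$ and $\Delta^*(g)\le\int a^{-1}U^*(a)\,d\tau(a)$, which gives the last assertion. ∎

### A.2 Proof of Lemma 3.3

Let $A_i$ be exponential with mean $\mu_i$.

(a) Put $s=\Lambda^{j-1/2}$ and $\beta=a_j/\mu_j=\rho/p_j$. Train at rate $1$ on $[s,s+a_j]$ and nowhere else. As $\Lambda\to\infty$:

- for $i<j$, we have $\mathbb P(A_i<s)\to1$;
- for $i>j$, we have $\mathbb P(A_i>s+a_j)\to1$;
- the ratio $s/\mu_j$ tends to $0$.

The cost therefore tends to $p_j(1-\exp(-\beta))<\rho$, so the policy is feasible for large $\Lambda$. Its loss tends to

$$y_0+D\sum_{i<j}p_i+Dp_j\int_0^\beta(1-t/\beta)\exp(-t)\,dt\ <\ y_{j-1}+\frac{Dp_j\beta}2=y_{j-1}+\frac{\rho D}2.$$

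(b) Put $b_i=p_i\mathbb E[e(A_i)]/\rho$, so that $\sum_ib_i\le\alpha$. By Tonelli's theorem,

$$\mathbb E[x_e(A_i)]=\mathbb E\int_0^\infty e(t)\exp(-t/\mu_i)\,dt=\mu_i\mathbb E[e(A_i)]=a_ib_i.$$

Bound the hinge below by $1-x/a_j$ for types $i\le j$, and by $0$ for the other types. Since $p_ia_i/a_j=p_j\Lambda^{i-j}$,

$$J(e,g_j)\ge y_0+D\sum_{i\le j}p_i\Big(1-\frac{a_ib_i}{a_j}\Big)=y_j-Dp_j\sum_{i\le j}b_i\Lambda^{i-j}.$$

The last sum is at most $b_j+\alpha/\Lambda$, and $Dp_j=y_j-y_{j-1}$. ∎

### A.3 Proof of Lemma 3.4

Consider a Markov chain on $\{0,w_1,\dots,w_k\}$ that starts at $0$ and stops at $w_1$. From a state $z<w_1$, it selects index $i$ with probability $\nu_i(w_i-z)^+/c(z)$ and moves to $w_i$. Its path is strictly increasing. Let $\pi(z)$ be the probability that it visits $z$, and define

$$\Psi(q)=\sum_{\text{states }z<w_1}\frac{\pi(z)}{c(z)}\,(q-z)^+.$$

Apply (2) to the path and take expectations. This gives

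$$\alpha\ \ge\sum_{z<w_1}\pi(z)\sum_{i:\,w_i>z}\frac{\nu_i(w_i-z)}{c(z)}\cdot\frac{(T(w_i)-z)^+}{w_i-z}\ =\ \sum_i\nu_i\Psi(T(w_i)).$$

The equality holds because $(T(w_i)-z)^+=0$ when $w_i\le z$. It remains to prove $\Psi(q)\ge\psi(q)$ for $q\le w_1$.

Let $q\in(0,w_1)$ be a point that is not a state. Exactly one step of the chain crosses $q$, so

$$1=\sum_{z<q}\frac{\pi(z)}{c(z)}\sum_{i:\,w_i>q}\nu_i\big[(w_i-q)+(q-z)\big]=\Psi'(q)c(q)-\Psi(q)c'(q).$$

Hence $(\Psi/c)'=c^{-2}$ on $(0,w_1)$, except at finitely many points. The function $\Psi/c$ is continuous on $[0,w_1)$ and vanishes at $0$. Therefore

$$\Psi(q)=c(q)\int_0^q\frac{dt}{c(t)^2}\qquad(0\le q<w_1).$$

Now take any real numbers $0\le z<q<w_1$. Let $\ell$ be the affine function agreeing with $c$ at $z$ and $q$. Convexity gives $0<c\le\ell$ on $[z,q]$, so

$$\Psi(q)\ge c(q)\int_z^q\frac{dt}{\ell(t)^2}=c(q)\,\frac{q-z}{c(z)c(q)}=\frac{q-z}{c(z)}.$$

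This extends to $q=w_1$ by continuity of $\Psi$. For $q\le z$, the required bound is simply $\Psi(q)\ge0$. Taking the supremum over $z$ completes the proof. ∎

### A.4 Proof of Theorem 3.2

The implication (i) ⇒ (ii) is immediate.

**(ii) ⇒ (iii).** Fix a ladder, and take $\rho$ small enough that $y_{j-1}+\rho D/2\le y_j$ for all $j$. For large $\Lambda$, Lemma 3.3, inequality (1) and monotonicity of $\Phi$ give

$$\frac{\big(y_j-\Phi(y_{j-1}+\rho D/2)\big)^+}{y_j-y_{j-1}}\le b_j+\frac\alpha\Lambda.$$

The right-hand sides sum to at most $\alpha(1+n/\Lambda)$. Let $\Lambda\to\infty$ and then $\rho\to0$, using continuity of $\Phi$.

**(iii) ⇒ (i).** Write $y(w)=y_+-(y_+-y_-)w$ and define

$$T(w)=\frac{y_+-\Phi(y(w))}{y_+-y_-}\qquad(0\le w\le1).$$

This function is continuous, convex and nondecreasing, and $T(w)\le w$. Under this change of variables, (iii) becomes (2). We first find $e\in\alpha\mathcal E$ such that

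$$U_e(a)\ge a\,T\big(U^*(a)/a\big)\qquad\text{for all }a>0.\tag{4}$$

*Step 1: a linear program.* Fix $0=a_0<a_1<\dots<a_k$. Let $u_j=U^*(a_j)$, and for $j\ge1$ let $e_j\in\mathcal E$ attain this value. Put

$$\nu_i=a_i-a_{i-1},\qquad w_i=\frac{u_i-u_{i-1}}{\nu_i}.$$

By Lemma 2.2(a), these numbers satisfy the assumptions of Lemma 3.4. Since the $w_i$ are nonincreasing,

$$c(z)=\max_{0\le j\le k}\sum_{i\le j}\nu_i(w_i-z)=\max_{0\le j\le k}(u_j-za_j).$$

For $q\le w_1$, consider

$$\min\Big\{\sum_{j=1}^k\theta_j:\ \theta\ge0,\ \ \sum_j\theta_ja_j\le1,\ \ \sum_j\theta_ju_j\ge q\Big\}.\tag{5}$$

It is feasible, since we may take $\theta_1=1/a_1$ and all other entries zero. Its dual maximizes $sq-t$ over $s,t\ge0$ subject to $su_j-ta_j\le1$ for all $j$.

A dual feasible point of positive value has $s>0$ and $z:=t/s\in[0,q)$. Its constraints give $s\,c(z)\le1$, so its value $s(q-z)$ is at most $\psi(q)$. By strong duality, the value of (5) is at most $\psi(q)$.

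*Step 2: a finite mixture.* Let $\theta^{(i)}$ solve (5) for $q=T(w_i)\le w_1$, and set

$$e=\sum_{i=1}^k\nu_i\sum_{j=1}^k\theta^{(i)}_je_j.$$

By Lemma 3.4, the coefficients sum to at most $\alpha$. Hence $e\in\alpha\mathcal E$.

For $1\le l\le k$, the random variable

$$\sum_{i\le l}\nu_i\sum_j\theta^{(i)}_j\min\{x_{e_j}(A),a_j\}$$

is at most $x_e(A)$. By the constraint $\sum_j\theta_ja_j\le1$, it is also at most $\sum_{i\le l}\nu_i=a_l$. Taking expectations and applying Jensen's inequality,

$$U_e(a_l)\ge\sum_{i\le l}\nu_iT(w_i)\ge a_l\,T(u_l/a_l).$$

*Step 3: all hinges.* For each $a$, the policies satisfying the inequality in (4) form a closed subset of the compact set $\alpha\mathcal E$. By Step 2, every finite family of these subsets has a common point. Hence some $e$ satisfies (4) for all $a$.

*Step 4: all curves.* Let $g\in\mathcal G[y_-,y_+]$ and $h=(y_+-g)/(y_+-y_-)$. By Lemma 2.2(b), $h$ is a probability mixture of the functions $\min\{x/a,1\}$ and the constants $1$ and $0$. The respective weights are $d\tau(a)$, $y_+-g(0)$ and $g(\infty)-y_-$, each divided by $y_+-y_-$.

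Write $V(f)=\sup_{e'\in\mathcal E}\mathbb E f(x_{e'}(A))$. Every component $f$ of the mixture satisfies $\mathbb Ef(x_e(A))\ge T(V(f))$, by (4) or by $T(w)\le w$. The average of $V(f)$ over the mixture is at least $V(h)$. Since $T$ is convex and nondecreasing,

$$\mathbb Eh(x_e(A))\ge T(V(h)).$$

This is (1). ∎

### A.5 Proof of Corollary 3.5

In (a), the zero curve is trivial, and every other admissible curve can be scaled into $\mathcal G[1,K]$. In all three cases, the $j$th ladder term has the form $(1-\lambda/\varphi(t_j))^+$, where $\sum_jt_j\le t$ and the parameters are as follows.

| Case | $\lambda$ | $t_j$ | $\varphi(s)$ | $t$ |
|---|---|---|---|---|
| (a) | $C-1$ | $\ln(y_j/y_{j-1})$ | $\exp(s)-1$ | $\ln K$ |
| (b) | $\eta$ | $y_j-y_{j-1}$ | $s$ | $1$ |
| (c) | $1-r$ | $\ln\frac{1-y_{j-1}}{1-y_j}$ | $1-\exp(-s)$ | $\ln(1/\varepsilon)$ |

Each function $1/\varphi$ is convex and decreasing. If a ladder has exactly $n$ positive terms, Jensen's inequality bounds their sum by $n(1-\lambda/\varphi(t/n))$. The ladder with $t_1=\dots=t_n=t/n$ attains the positive part of this bound. Therefore $S(\Phi)\le\alpha$ if and only if

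$$\lambda\ge\max_n\,(1-\alpha/n)\,\varphi(t/n).$$

The maximum exists because the terms are positive for $n>\alpha$ and tend to zero. Theorem 3.2 now gives the three criteria.

For (a) with $\alpha=1$, the term $n=1$ vanishes. For $n\ge2$, concavity of $x\mapsto x^{2/n}$ gives

$$\Big(1-\frac1n\Big)(K^{1/n}-1)\le\frac2n\Big(1-\frac1n\Big)(\sqrt K-1)\le\frac{\sqrt K-1}2,$$

with equality at $n=2$. For (b), we have $(n-\alpha)/n^2\le1/(4\alpha)$, with equality at $n=2\alpha$. ∎

### A.6 Proof of Proposition 3.6

The integrand $\ln(x_e(A)/A)$ is nonpositive, so the objective is upper semicontinuous by Fatou's lemma. It equals $\ln\rho$ at $e\equiv\rho$. Hence a maximizer $e^\circ$ exists and has finite value. In particular, $X=x_{e^\circ}(A)$ is positive almost surely.

Let $e'\in\mathcal E$ and $X'=x_{e'}(A)$. Comparing $e^\circ$ with $(1-s)e^\circ+se'$ for $0<s\le1/2$ gives

$$\mathbb E\big[s^{-1}\ln\big(1+s(X'/X-1)\big)\big]\le0.$$

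The integrand is at least $-2$. Letting $s\to0$, Fatou's lemma gives $\mathbb E[X'/X]\le1$.

Put $D=g(0)-g(\infty)$. For $0<x<x'$, convexity gives

$$g(x)-g(x')\le D\Big(1-\frac x{x'}\Big)\le\frac{Dx'}{4x}.$$

The bound $g(x)-g(x')\le Dx'/(4x)$ is trivial when $x'\le x$. Substitute $x=\alpha X$ and $x'=X'$, take expectations, and optimize over $e'$. ∎

### A.7 Proof of Theorem 4.1

Assume throughout that $L$ is large.

**Impossibility.** Let $n=\lfloor L/\ln L\rfloor$. Apply Lemma 3.3 with $\alpha=1$ to the ladder $y_j=1-L^{-j}$ for $0\le j<n$ and $y_n=1$. Since $L^{-(n-1)}\ge L\rho$, for $1\le j\le n$ and large $\Lambda$ we have

$$\Delta^*(g_j)\ge L^{-(j-1)}\Big(1-\frac1L\Big),\qquad\Delta(e,g_j)\le L^{-(j-1)}\Big(\frac1L+b_j+\frac1\Lambda\Big).$$

Some $b_j$ is at most $1/n$. Letting $\Lambda\to\infty$ gives

$$R(\rho)\le\frac{1/L+1/n}{1-1/L}=\frac{1+\ln L}L+O\Big(\frac{\ln^2L}{L^2}\Big).$$

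This argument uses only hyperexponential durations.

**An estimate for $r(\varepsilon)$.** Let $L'=\ln(1/\varepsilon)>1$ and $\sigma=(1+\ln L')/L'$. The minimum of $s/L'+\exp(-s)$ over $s>0$ is $\sigma$. Hence $v_n:=1/n+\varepsilon^{1/n}$ lies in $[\sigma,2]$. The AM–GM inequality gives

$$r(\varepsilon)=\min_n\big[1-(1-1/n)(1-\varepsilon^{1/n})\big]\ge\min_n\,(v_n-v_n^2/4)\ge\sigma-\sigma^2/4.\tag{6}$$

**Achievability.** Take $\varepsilon=\rho/L^2$, and let $e_1$ be the policy of Corollary 3.5(c) with $r=r(\varepsilon)$. Apply its guarantee to the curve $(1-\varepsilon)(1-x/a)^+$. Since $r\ge\varepsilon$,

$$U_{e_1}(a)\ge rU^*(a)-\frac{(1-r)\varepsilon}{1-\varepsilon}\,a\ge rU^*(a)-\varepsilon a.\tag{7}$$

Put $r'=r-L^{-2}$, which is positive by (6). Choose $t_0$ with $Q(t_0)=\rho$. Let $e_2=\mathbf 1_{(t_0,\infty)}\in\mathcal E$ be the back-loading policy, and let $a_0=\max_{e\in\mathcal E}x_e(t_0)>0$.

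For $a\le a_0$, some feasible policy reaches progress $a$ by age $t_0$, so $U^*(a)\ge\rho a$. By (7), $U_{e_1}(a)\ge r'U^*(a)$.

For $a>a_0$, every $e\in\mathcal E$ satisfies $x_e\le a_0+x_{e_2}$, and hence

$$\min\{x_e,a\}\le\min\{x_e,a_0\}+\min\{x_{e_2},a\}.$$

It follows that $U^*(a)\le U^*(a_0)+U_{e_2}(a)$, where $r'U^*(a_0)\le U_{e_1}(a_0)\le U_{e_1}(a)$.

In both cases, $r'U^*(a)\le U_{e_1}(a)+r'U_{e_2}(a)$. By concavity, the feasible policy $e=(e_1+r'e_2)/(1+r')$ satisfies $U_e\ge r'U^*/(1+r')$. Lemma 2.2(b) and (6), with $L'=L+2\ln L$, now give

$$R(\rho)\ge\frac{r'}{1+r'}\ge\frac{1+\ln L}L-O\Big(\frac{\ln^2L}{L^2}\Big).\qquad∎$$

### A.8 Proof of Corollary 4.2

We may assume $\mathcal X\ne\{0\}$. In the sufficiency proof of Appendix A.4, take $\alpha=1$ and replace $x_e(A)$ by a uniformly random coordinate of $x\in\mathcal X$. The compactness, continuity and concavity properties in Lemma 2.2(a) still hold. If the coefficients in Step 2 sum to less than one, assign the remaining weight to any point of $\mathcal X$, which can only increase the coordinates. Thus, for each $\varepsilon$, some $x\in\mathcal X$ satisfies (7).

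Let $a_0$ be the largest coordinate occurring in $\mathcal X$. For $a\le a_0$ we have $U^*(a)\ge a/N$, so

$$U_x(a)\ge\big(r(\varepsilon)-N\varepsilon\big)U^*(a).$$

On $[0,a_0]$, each admissible $h$ is a nonnegative mixture of the functions $\min\{\cdot,a\}$ with $a\le a_0$. Taking $\varepsilon=1/(N\ln^2N)$ and using (6) proves the bound.

For optimality, let $d=\lceil\ln N\rceil$ and $n=\lfloor\ln N/\ln d\rfloor$. For $0\le j\le n$, let $v_j$ have its first $d^j$ coordinates equal to $\Lambda^{-j}$ and the rest zero. Let $\mathcal X$ be the convex hull of these vectors, and put $h_j(t)=\min\{\Lambda^jt,1\}$.

The vector $v_j$ has value $d^j$ under $h_j$. A point $x=\sum_ib_iv_i\in\mathcal X$ has value at most $d^{j-1}+b_jd^j+N/\Lambda$, where the three terms account for $i<j$, $i=j$ and $i>j$. Some $b_j$ is at most $1/(n+1)\le\ln d/\ln N$. Letting $\Lambda\to\infty$, the guaranteed factor is at most

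$$\frac1d+\frac{\ln d}{\ln N}=\frac{1+\ln\ln N+o(1)}{\ln N}.\qquad∎$$

### A.9 Proof of Theorem 4.4

Inside expectations, functions of age are evaluated at $A$.

**(a)** Fix $e'\in\mathcal E$. For every bounded nonincreasing function $v\ge0$,

$$\mathbb E[vf_\theta]\ge\mathbb E[v\,e'\mathbf 1_{I_\theta}].\tag{8}$$

Indeed, for $v=\mathbf 1_{[0,t]}$ the left side equals $\min\{\rho,\mathbb P(A\in I_\theta,A\le t)\}$, because $A$ has a density. The right side is at most both terms of this minimum. The general case follows by integrating over the level sets of $v$.

Fix $a>0$ and let $t=\inf\{s:x_{e_\kappa}(s)\ge a\}$. We allow $t=\infty$, with $Q(\infty)=0$. Where $\bar F_Y>0$, define the nonincreasing function $\omega(s)=(1-Q(t)/Q(s))^+$. For any policy $f$, Tonelli's theorem gives

$$\mathbb E[x_f(A);A\le t]=\int_0^tf(s)\big(Q(s)-Q(t)\big)\,ds=\mathbb E[\omega mf].$$

On $I_\theta$ we have $m\ge\max\{\theta,1/\kappa\}\,\bar m$. The function $\omega\bar m$ is nonincreasing and bounded by $\kappa m(0)$. By (3) and (8),

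$$\mathbb E[\omega me_\kappa]\ge\int_0^1\mathbb E[\omega\bar mf_\theta]\,d\theta\ge\int_0^1\mathbb E[\omega\bar m\,e'\mathbf 1_{I_\theta}]\,d\theta=\mathbb E[\omega me'].$$

The last equality uses $\int_0^1\mathbf 1_{I_\theta}\,d\theta=m/\bar m$. Consequently,

$$U_{e_\kappa}(a)=\mathbb E[x_{e_\kappa}(A);A\le t]+aQ(t)\ge\mathbb E[x_{e'}(A);A\le t]+aQ(t)\ge U_{e'}(a).$$

Thus $U_{e_\kappa}\ge U^*$, and Lemma 2.2(b) gives the first assertion. The second follows from $U_{\lambda e}\ge\lambda U_e$ for $0\le\lambda\le1$.

**(b)** For $\delta>0$, define

$$m(t)=\min\{1+\delta t,\kappa\},\qquad Q(t)=\exp\Big(-\int_0^t\frac{ds}{m(s)}\Big),\qquad\bar F_Y=\frac Qm=-Q'.$$

The function $\bar F_Y$ decreases from $1$ to $0$. It defines a duration with mean $1$ and mean residual life $m$. This duration is IMRL and has $\kappa(Y)=\kappa$.

Put $t_1=(\kappa-1)/\delta$, $H=\delta^{-1/2}$ and $\bar a=\rho/\bar F_Y(t_1)$. For $t\in[0,t_1]$, consider the hinge with $a=\rho/\bar F_Y(t)\le\bar a$. Training at full rate on $[t,t+a]$ costs at most $a\bar F_Y(t)=\rho$. Since $m\ge1$ and $aQ(t)=\rho m(t)$,

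$$U^*(a)\ge aQ(t+a)\ge\rho m(t)\exp(-\bar a).$$

Since $m\le\kappa$, every policy satisfies

$$U_e(a)\le\mathbb E\big[x_e(\min\{A,t+H\})\big]+aQ(t+H)\le\mathbb E[me;A\le t+H]+\rho m(t)\exp(-H/\kappa).$$

Suppose that $e$ secures a share $r$ for every curve, so that $U_e\ge rU^*$. Let $Z=m((A-H)^+)\in[1,\kappa]$. Then $m(A)\le(1+\sqrt\delta)Z$, and $A\le t+H$ implies $Z\le m(t)$. As $t$ ranges over $[0,t_1]$, the two preceding inequalities give

$$W(z):=\mathbb E[Ze(A);Z\le z]\ge r'\rho z\quad(1\le z\le\kappa),\qquad r'=\frac{r\exp(-\bar a)-\exp(-H/\kappa)}{1+\sqrt\delta}.$$

Using $1/Z=1/\kappa+\int_Z^\kappa z^{-2}\,dz$, we obtain

$$\mathbb E[e(A)]=\frac{W(\kappa)}\kappa+\int_1^\kappa\frac{W(z)}{z^2}\,dz\ge r'\rho\,(1+\ln\kappa).$$

Choose $\delta$ small, and then $\rho$ small, so that $r'>\alpha/(1+\ln\kappa)$. Then $\mathbb E[e(A)]>\alpha\rho$, which proves the claim. ∎
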